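# A Short Proof of the Universality of Mirror Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Sridharan's thesis *Learning From An Optimization Viewpoint* shows that mirror descent is universal. If some algorithm has average regret $Vn^{-1/q}$ on an online convex problem, then mirror descent with a suitable proxy function has average regret at most $6002\,V\log^2(n)\,n^{-1/q}$. The proof goes through martingale type and Pisier's renorming theory. We give an elementary proof that uses neither. It also shows that, at every horizon, mirror descent comes arbitrarily close to three times the value of the game. We include a short proof of the main theorem of the statistical part of the thesis, which characterizes learnability by stability.

## 1 Introduction

There are two natural ways to measure the difficulty of an online convex learning problem. One is the value of the game, the smallest regret that any algorithm can guarantee. The other is the smallest regret that mirror descent [10] can guarantee when we are free to choose its proxy function. The central result of [14, Section 7.4], obtained with Srebro and Tewari [13], says that the two nearly agree:

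> **Universality theorem.** Let $V>0$ and $q\in[2,\infty)$, and suppose that $\mathcal V_m\le Vm^{-1/q}$ for all $m$, where $\mathcal V_m$ is the value of the $m$-round game. Then for each $n>e^{q-1}$, some proxy function and step size give mirror descent average regret at most $6002\,V\log^2(n)\,n^{-1/q}$.

The proof in [13, 14] first passes from the value to martingale averages. It upgrades these to a martingale type inequality by a level set decomposition, a stopping time argument, an amplification by independent copies and a tail integration. It then builds a uniformly smooth function on the dual space, takes its conjugate, and tunes the exponent.

This work produces a function that is uniformly convex, with a power type modulus, at all scales. For average regret of order $c$, however, convexity at scales below $c$ is irrelevant. Convexity above the scale $c$ can be read off directly from any good algorithm.

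### 1.1 Overview and Main Contributions

Fix a horizon $n$ and a number $c>\mathcal V_n$. The proof has three steps.

1. Mirror descent only needs a midpoint convexity inequality with additive slack $c$ (Section 3).
2. If every step of a martingale in the hypothesis set is discounted by $c$, its expected length is at most $nc$, however long it runs (Section 4).
3. The largest such length, as a function of the starting point and with its sign reversed, satisfies the inequality in step 1 (Section 4).

Section 5 combines these into the regret bound $3c$. Section 6 treats the stability theorem, and Section 7 contains the proofs. No result from the literature is used without proof.

### 1.2 Bibliographic Notes

The closest later work is that of Gatmiry, Schneider and Jegelka [5]. They remove the logarithm for $q=2$ in finite dimension by sharpening the martingale type estimate, keeping the regularizer of [13]. Rakhlin, Shamir and Sridharan [8] recover that same regularizer from a relaxation of the game.

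Several of our ingredients are classical.

- Obtaining convexity by optimizing over trees, and joining two trees at a root, goes back to Enflo [3] and Pisier [11]. It also underlies the Burkholder method, used for online learning in [4].
- Grelier and Raja [6] study uniform convexity at a single scale and relate it to the heights of separated trees. The infimal convolution and the sum over scales in Lemma 4 both appear there.
- The adversary who walks down a tree with random signs is standard [9]. Pairing those signs with the endpoint of a martingale is the usual computation behind the duality of type and cotype.
- Lemma 1 is the usual three-point analysis [1, 2].

What we have not found elsewhere is the use of discounted length as the proxy function, together with the restarting argument of Lemma 2 that bounds it by the value at a single horizon.

In Section 6, both truncating the sample and resampling from it are due to Shalev-Shwartz, Shamir, Srebro and Sridharan [12]. We only combine them more directly.

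## 2 Preliminary Setup and Notations

We work in the setting of [14]. Let $\mathcal B$ be a real vector space, and let $\mathcal H\subset\mathcal B$ and $\mathcal X\subset\mathcal B^\star$ be convex and centrally symmetric. The Minkowski functional of $\mathcal H$ is a norm, so $\mathcal B=\bigcup_{r\ge1}r\mathcal H$. All lengths are measured in the norm
$$\|h\|=\sup_{x\in\mathcal X}\langle x,h\rangle .$$
The sets $\mathcal H$ and $\mathcal X$ need not be dual to each other.

The learner plays in a convex set $\bar{\mathcal H}\supseteq\mathcal H$. In round $t$ it picks $h_t$ and receives a convex loss $\ell_t$, with a subgradient $x_t\in\mathcal X$ at $h_t$. Its average regret is
$$\mathbf R_n=\sup_{u\in\mathcal H}\frac1n\sum_{t=1}^n\big(\ell_t(h_t)-\ell_t(u)\big).$$
The value $\mathcal V_n\ge0$ is the infimum, over deterministic algorithms, of the worst-case $\mathbf R_n$ against linear losses from $\mathcal X$.

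Our proxy functions $\Psi$ are convex and satisfy $\Psi\ge\Psi(0)=0$. Mirror descent starts from $h_1=0$, $\theta_1=0$ and updates by
$$h_{t+1}=\operatorname*{argmin}_{h\in\bar{\mathcal H}}\ \Delta_t(h)+\eta\langle x_t,h-h_t\rangle,
\qquad \Delta_t(h)=\Psi(h)-\Psi(h_t)-\langle\theta_t,h-h_t\rangle. \tag{1}$$
Here $\theta_t=\nabla\Psi(h_t)$. Convexity and first-order optimality give, for all $h\in\bar{\mathcal H}$,
$$\Delta_t(h)\ge0,\qquad \langle\theta_{t+1}-\theta_t+\eta x_t,\ h-h_{t+1}\rangle\ge0. \tag{2}$$
If $\Psi$ is not differentiable, the subgradients are as usual selected so that (2) holds (cf. [7]). The choice $\theta_{t+1}=\theta_t-\eta x_t$ always qualifies. Our regret bound holds for every such selection.

## 3 Mirror Descent and Convexity with Slack

**Definition.** A function $f:K\to[0,\infty)$ on a symmetric convex set $K$ has *slack $c$* if it is convex and even, $f(0)=0$, and
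$$G_f(u,v):=f(u)+f(v)-2f\Big(\frac{u+v}2\Big)\ \ge\ \|u-v\|-2c\qquad\text{for all }u,v\in K.$$

This property takes the place of uniform convexity.

**Lemma 1.** *If $\Psi$ has slack $c$ on $\bar{\mathcal H}$, then mirror descent with $\eta=1$ satisfies*
$$\mathbf R_n\le 2c+\frac1n\sup_{u\in\mathcal H}\Psi(u).$$

So we want a function of slack $c$ that is at most $nc$ on $\mathcal H$.

## 4 Value and the Length of Martingales

A *dyadic martingale in $\mathcal H$ started at $h$* is a finite sequence
$$M_0=h,\qquad M_i=M_{i-1}+\epsilon_id_i\quad(1\le i\le N),$$
all of whose values lie in $\mathcal H$. The $\epsilon_i$ are independent uniform signs, and $d_i\in\mathcal B$ is a function of $\epsilon_1,\dots,\epsilon_{i-1}$. Equivalently, it is a finite binary tree in $\mathcal H$ in which each internal node is the midpoint of its children. Define
$$W_c(h)=\sup\ \mathbb E\sum_{i=1}^N\big[\|d_i\|-c\big]_+ ,$$
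where the supremum runs over all such martingales started at $h$, of all depths $N$.

**Lemma 2.** *If $c>\mathcal V_n$, then $0\le W_c\le nc$ on $\mathcal H$.*

**Lemma 3.** *If $c>\mathcal V_n$, then $\Psi_c:=W_c(0)-W_c$ has slack $c$ on $\mathcal H$, and $\Psi_c\le nc$.*

Lemmas 1–3 already give regret $3c$ when $\bar{\mathcal H}=\mathcal H$. The definition of mirror descent in [14] asks for a strictly convex function on all of $\mathcal B$. The next lemma supplies one with the same constants.

**Lemma 4.** *If $\mathcal V_m\to0$ and $c>\mathcal V_n$, then there is a strictly convex $\Psi:\mathcal B\to[0,\infty)$ of slack $c$ with $\Psi\le nc$ on $\mathcal H$.*

## 5 Main Result: Optimality of Online Mirror Descent

**Theorem 5.** *Suppose that $\mathcal V_m\to0$. For every $n\ge1$ and every $c>\mathcal V_n$, there is a strictly convex $\Psi:\mathcal B\to[0,\infty)$ such that mirror descent with $\Psi$ and $\eta=1$ satisfies*
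$$\mathbf R_n\le3c$$
*against all convex losses with subgradients in $\mathcal X$. In particular, if $\mathcal V_m\le Vm^{-1/q}$ for all $m$, then for every $n$ mirror descent can guarantee*
$$\mathbf R_n\le4Vn^{-1/q}.$$

*Proof.* Apply Lemma 1 to the function given by Lemma 4. For the last claim, take $c=\frac43Vn^{-1/q}$. ∎

The universality theorem follows, since $n>e^{q-1}$ implies $\log n>1$.

The statement in [14] takes for granted that the minima in (1) are attained. The next proposition shows that our bound does not rely on this convention.

**Proposition 6.** *The function $\Psi$ in Theorem 5 can be chosen so that the following hold.*

1. *Let $\theta_{t+1}=\theta_t-x_t$. For any $\gamma>0$, each update can be solved to additive accuracy $\gamma$, and doing so gives $\mathbf R_n\le3c+3\gamma$.*
2. *If moreover $\bar{\mathcal H}$ is complete under $\|\cdot\|$, each update has a unique exact solution.*
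3. *If $\mathcal B$ is finite dimensional and $\bar{\mathcal H}$ is closed, then $\Psi$ is $C^\infty$, and each update with $\theta_t$ the ordinary gradient has a unique solution.*

## 6 Characterizing Statistical Learnability

This section concerns the main theorem of [14, Section 3.5], which is from [12]. It is independent of the preceding sections.

Now $\mathcal H\subseteq\bar{\mathcal H}$ are arbitrary sets and the loss satisfies $|\ell(h;z)|\le b$. Write $L_{\mathcal D}$ for the risk under a distribution $\mathcal D$, and $L_S$ for the average loss on a sample $S=(z_1,\dots,z_n)$. As in [14], measurability is assumed. A rule $A$ maps samples to $\bar{\mathcal H}$. It is:

- *universally consistent* if $\mathbb E_{S\sim\mathcal D^n}[L_{\mathcal D}(A(S))-\inf_{\mathcal H}L_{\mathcal D}]\le\epsilon_{\rm cons}(n)$ for all $\mathcal D$;
- a *universal AERM* (asymptotic empirical risk minimizer) if $\mathbb E_{S\sim\mathcal D^n}[L_S(A(S))-\inf_{\mathcal H}L_S]\le\epsilon_{\rm erm}(n)$ for all $\mathcal D$;
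- *uniform-RO stable* if $\frac1n\sum_i|\ell(A(S^{(i)});z')-\ell(A(S);z')|\le\epsilon_{\rm stable}(n)$ for all $S$ and $z'$, where $S^{(i)}$ is $S$ with $z_i$ replaced by an arbitrary point.

In each case the rate must tend to zero. A problem is *learnable* if it has a universally consistent rule.

**Theorem 7.** *Learnability is equivalent to the existence of a uniform-RO stable universal AERM. More precisely:*

1. *If $A$ is universally consistent and $k=\lfloor n^{1/4}\rfloor$, then $A'(S)=A(z_1,\dots,z_k)$ is a uniform-RO stable universal AERM with*
$$\epsilon_{\rm stable}(n)=\frac{2b}{n^{3/4}},\qquad\epsilon_{\rm erm}(n)=\epsilon_{\rm cons}(k)+\frac{2b}{\sqrt n}.$$
2. *Every uniform-RO stable universal AERM is universally consistent with rate $\epsilon_{\rm stable}(n)+\epsilon_{\rm erm}(n)$.*

The corresponding rates for part 1 in [14] are $2b/\sqrt n$ and $3\epsilon_{\rm cons}(n^{1/4})+8b/\sqrt n$.

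## 7 Detailed Proofs

### 7.1 The Main Argument

**Proof of Lemma 1.** For $h\in\bar{\mathcal H}$, expanding the definitions and using $\Delta_t\ge0$ gives
$$\Delta_t(h)=G_\Psi(h,h_t)+2\Delta_t\Big(\frac{h+h_t}2\Big)\ \ge\ \|h-h_t\|-2c. \tag{3}$$
Fix $u\in\mathcal H$. By convexity of the loss, then (2), then (3),
$$\begin{aligned}
\ell_t(h_t)-\ell_t(u)&\le\langle x_t,h_t-h_{t+1}\rangle+\langle x_t,h_{t+1}-u\rangle\\
&\le\|h_t-h_{t+1}\|+\langle\theta_{t+1}-\theta_t,u-h_{t+1}\rangle\\
&=\|h_t-h_{t+1}\|-\Delta_t(h_{t+1})+\Delta_t(u)-\Delta_{t+1}(u)\\
&\le2c+\Delta_t(u)-\Delta_{t+1}(u).
\end{aligned}$$
Sum over $t$, and use $\Delta_1(u)=\Psi(u)$ and $\Delta_{n+1}(u)\ge0$. ∎

**Proof of Lemma 2.** Since $c>\mathcal V_n$, some algorithm has total regret at most $nc$ on any $n$ linear losses from $\mathcal X$. The same bound holds for fewer losses, by padding with $0\in\mathcal X$. Restart this algorithm every $n$ rounds. On any number $\tau$ of losses, its total regret is then at most
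$$\lceil\tau/n\rceil\,nc\le nc+c\tau. \tag{4}$$

Fix a dyadic martingale in $\mathcal H$. Call a node of its tree *long* if $\|d_i\|>c$ there, and attach to each long node an arbitrary $x_i\in\mathcal X$. Walk down the tree. At a long node, ask the restarted algorithm for its next prediction $a_i$, and then give it the loss $-\epsilon_ix_i\in\mathcal X$. At the other nodes, do not call the algorithm, and put $x_i=0$ and $a_i=0$. Both $x_i$ and $a_i$ depend only on $\epsilon_1,\dots,\epsilon_{i-1}$.

Let $\tau$ be the number of long nodes visited. On every path, (4) with the comparator $M_N\in\mathcal H$ gives
$$\sum_{i=1}^N\epsilon_i\langle x_i,M_N-a_i\rangle\le nc+c\tau .$$
Substitute $M_N=M_0+\sum_j\epsilon_jd_j$ and take expectations. The terms containing $a_i$, $M_0$, or $d_j$ with $j<i$ vanish on averaging over $\epsilon_i$. Those with $j>i$ vanish on averaging over $\epsilon_j$. Only $j=i$ remains, so
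$$\mathbb E\sum_{i\text{ long}}\big(\langle x_i,d_i\rangle-c\big)\le nc.$$
Taking the supremum over $x_i\in\mathcal X$ at each of the finitely many long nodes gives $\mathbb E\sum_i[\|d_i\|-c]_+\le nc$. ∎

**Proof of Lemma 3.** Take martingales in $\mathcal H$ started at $u$ and at $v$, and pad them with zero steps to a common depth. Joining them under the root $(u+v)/2$ gives a martingale in $\mathcal H$ with $d_1=(u-v)/2$. Hence
$$W_c\Big(\frac{u+v}2\Big)\ge\Big[\frac{\|u-v\|}2-c\Big]_++\frac{W_c(u)+W_c(v)}2 .$$
All terms are finite by Lemma 2, so this says that
$$G_{\Psi_c}(u,v)\ge\big[\|u-v\|-2c\big]_+ .$$
The function $\Psi_c$ is even because $\mathcal H$ is symmetric, and $\Psi_c(0)=0$. Taking $v=-u$ shows that $\Psi_c\ge0$. Also $\Psi_c\le W_c(0)\le nc$.

Finally, a bounded midpoint convex function is convex. To see this, restrict it to a segment and subtract the chord, obtaining $\varphi$ on $[0,1]$ with $\varphi(0)=\varphi(1)=0$. Every point of $[0,1]$ is the midpoint of an endpoint and a point of $[0,1]$. So $\sup\varphi\le\frac12\sup\varphi$, and therefore $\varphi\le0$. ∎

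### 7.2 Regularity of the Proxy Function

**Proof of Lemma 4.** Choose $\delta>0$ with $c_1:=c-\delta>\mathcal V_n$, and put $c_k=\delta2^{-k}$ for $k\ge2$. Each $c_k$ exceeds some $\mathcal V_m$, so by Lemma 3 each $\Psi_{c_k}$ is bounded and has slack $c_k$ on $\mathcal H$. For $j\ge1$ define
$$g_j(h)=\inf\Big\{\sum_{k\ge j}\Psi_{c_k}(u_k)\ :\ h=\sum_{k\ge j}u_k,\ \ u_k\in\mathcal H,\ \text{finitely many }u_k\ne0\Big\}.$$
Splitting $h$ into $r$ equal parts shows that $g_j$ is bounded on $r\mathcal H$ for each $r$. Taking termwise convex combinations of decompositions shows that $g_j$ is convex. Adding the slack inequalities termwise and using the triangle inequality shows that $g_j$ has slack $s_j=\sum_{k\ge j}c_k$ on $\mathcal B$. Note that $s_1\le c$ and $s_j\to0$.

Put $w_1=1$. For $j\ge2$, choose $w_j>0$ with $w_jg_j\le\delta2^{-j}$ on $j\mathcal H$. Then $\Psi=\sum_{j\ge1}w_jg_j$ is finite and convex on $\mathcal B$, and $\Psi\le\Psi_{c_1}+\delta\le nc$ on $\mathcal H$. Since every summand is convex,
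$$G_\Psi(u,v)\ge w_j\big(\|u-v\|-2s_j\big)\qquad\text{for all }j\ge1. \tag{5}$$
Taking $j=1$ gives slack $c$. For $u\ne v$, taking $j$ large gives $G_\Psi(u,v)>0$, so $\Psi$ is strictly convex. ∎

**Proof of Proposition 6.** Replace the function of Lemma 4 by its lower semicontinuous envelope for $\|\cdot\|$. The envelope is convex and even and lies between $0$ and $\Psi$. It still satisfies (5), because the right side of (5) is continuous. Let $F_t$ denote the objective in (1).

*Part 1.* Suppose that $\Delta_t\ge-\gamma$ on $\bar{\mathcal H}$, as is true for $t=1$. The identity in (3) gives $\Delta_t(h)\ge\|h-h_t\|-2c-2\gamma$, so $F_t\ge-2c-2\gamma$. Hence a $\gamma$-minimizer $h_{t+1}$ exists, and $\Delta_{t+1}=F_t-F_t(h_{t+1})\ge-\gamma$. The second condition in (2) holds with equality. The proof of Lemma 1 now loses $2\gamma$ per round and $\gamma$ at the end.

*Part 2.* Let $(u_k)$ be a minimizing sequence for $F_t$, which is bounded below. Since $F_t-\Psi$ is affine,
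$$G_\Psi(u_k,u_l)\le F_t(u_k)+F_t(u_l)-2\inf_{\bar{\mathcal H}}F_t\longrightarrow0 .$$
By (5), the sequence is Cauchy. The linear part of $F_t-\Psi$ is a finite sum of elements of $\mathcal X$, so $F_t$ is lower semicontinuous and the limit is a minimizer. It is unique by strict convexity.

*Part 3.* Start from a slightly smaller $c$. Convolve $\Psi$ with a smooth even probability density of small support, and subtract the value at $0$. The result is smooth, convex and even, so it is minimized at $0$. Inequality (5) survives because it is translation invariant. The supremum over $\mathcal H$ changes arbitrarily little, since $\Psi$ is uniformly continuous on bounded sets. By (3), $F_t$ is bounded below, and the argument of part 2 applies because all linear functionals are now continuous. ∎

### 7.3 The Stability Theorem

**Proof of Theorem 7.** *Part 1.* Only $k$ of the $n$ replacements can affect $A'$, so it is stable with rate $2bk/n\le 2bn^{-3/4}$.

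Fix $\mathcal D$. For $I\in\{1,\dots,n\}^k$, let $S_I=(z_{I_1},\dots,z_{I_k})$ and
$$e(I)=\mathbb E_{S\sim\mathcal D^n}\Big[L_S(A(S_I))-\inf_{\mathcal H}L_S\Big]\in[-2b,2b].$$
For fixed $S$ and uniformly random $I$, the sample $S_I$ is i.i.d. from the empirical distribution of $S$, whose risk is $L_S$. Universal consistency therefore gives $\mathbb E_I\,e(I)\le\epsilon_{\rm cons}(k)$.

By exchangeability of $S$, we have $e(I)=e(1,\dots,k)$ whenever the entries of $I$ are distinct. This fails with probability at most $k^2/(2n)$. Hence
$$e(1,\dots,k)\le\epsilon_{\rm cons}(k)+4b\cdot\frac{k^2}{2n}\le\epsilon_{\rm cons}(k)+\frac{2b}{\sqrt n},$$
which is the AERM bound for $A'$.

*Part 2.* Draw $z'\sim\mathcal D$ independently of $S$, and use it as the replacement in every $S^{(i)}$. The pairs $(S^{(i)},z')$ and $(S,z_i)$ have the same law, so
$$\mathbb E\big[L_{\mathcal D}(A(S))-L_S(A(S))\big]=\mathbb E\,\frac1n\sum_{i=1}^n\big(\ell(A(S);z')-\ell(A(S^{(i)});z')\big)\le\epsilon_{\rm stable}(n).$$
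Add the AERM inequality, and use $\mathbb E\inf_{\mathcal H}L_S\le\inf_{\mathcal H}L_{\mathcal D}$. ∎

## 8 Discussion

The logarithms in the universality theorem came from converting a regret bound into a power type inequality at all scales. Working at one scale removes both the conversion and the logarithms. It also removes the assumption that the value decays polynomially.

We do not recover the martingale type inequalities of [14]. They are of independent interest, and the thesis also uses them for smooth and for uniformly convex losses. As in [14], our proxy function depends on the horizon, and we make no claim that it can be computed efficiently.

**Question.** What is the smallest constant that can replace $3$ in Theorem 5?
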